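# Robust Fixed-Time Averaging over Directed Signed Networks: An Exact Graph Criterion for Memoryless Protocols Without Overshoot

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the signed average can be reached on a strongly connected, structurally balanced signed digraph by continuous memoryless protocols without overshoot. The answer depends on a new graph invariant, the *depth* $d\in\{0,1,\dots,\infty\}$, which is computable by linear programming. The supremum of the exponents $\nu$ such that some protocol halves every small disagreement $R$ in time $O(|\ln R|^{-\nu})$ is exactly $d$. If $d\ge2$, an explicit time-invariant protocol reaches signed-average consensus in any prescribed time. Its gains are computed offline, it uses only relative measurements along the given edges, and its fixed-time convergence survives small actuator gain errors. If $d\le1$, no protocol of the class has summable halving times, even with time-varying laws and absolute measurements, and no time-invariant relative protocol of the class converges in finite time with a positive gain margin. Every depth occurs among digraphs without bidirectional links.

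## I. Introduction

Distributed averaging asks a group of agents to move to the mean of their initial states while each observes only its neighbors. Linear protocols do this asymptotically on strongly connected, weight balanced digraphs [2]. Nonlinear protocols do it in finite time [3] or fixed time [4] on undirected graphs. There are extensions to detail-balanced digraphs [3], [5], whose links are still bidirectional.

Less is known for one-way links. The protocols of [3], [6] reach agreement in finite or fixed time on general digraphs, but the agreed value need not be the mean. The exact mean can be recovered in finitely many discrete steps if the agents store past observations [7]. For memoryless linear iterations with stochastic matrices and positive diagonals, Hendrickx, Shi and Johansson [8] showed that a bidirectional spanning tree is sufficient but not necessary, and that directed cycles fail. They left the exact condition for their discrete-time model open.

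For signed networks, Altafini [9] showed that structural balance leads to bipartite consensus. Meng and Zuo [10] gave a fixed-time protocol for the signed average. Du, Meng and Wu [1] obtained asymptotic signed-average consensus without weight balance, by means of a mirror signed graph and an improved Laplacian potential. They also formulated fixed-time signed-average consensus for digraphs. Their fixed-time theorem, however, gives only bipartite consensus. It is also proved for dynamics on the mirror graph, which contains the reverse of every edge.

It is therefore natural to ask which digraphs allow fixed-time averaging without reversed edges. To our knowledge no characterization is available, even for unsigned networks. We give one for continuous memoryless protocols without overshoot, when convergence is required to be either uniform across scales or, for relative protocols, tolerant of small gain errors.

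We define a pruning operation on edge sets. The depth $d$ is the number of prunings after which the network is still connected. Each such pruning allows the feedback gain to grow by almost one more factor $|\ln R|$ at disagreement $R$ (Theorem 1), and no protocol of the class attains a larger exponent (Theorem 2). Since $\sum m^{-1}$ diverges and $\sum m^{-3/2}$ converges, the criterion is $d\ge2$ (Theorem 3).

Section II states the problem and Section III introduces the depth. Section IV contains the main results, and Section V applies them to saturated and fractional-power protocols. Sections VI and VII give examples and conclusions. Three lemmas are proved in the Appendix.

*Notations:* $\mathcal F_n=\{1,\dots,n\}$, $1_n$ is the vector of ones, and $1_U$ is the indicator vector of $U\subseteq\mathcal F_n$. We write $\mathrm{sig}(s)^\alpha=\mathrm{sgn}(s)|s|^\alpha$, and $\ell(R)=1+|\ln R|$ for $R>0$. The letters $c$ and $C$ denote positive constants that may change from line to line.

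## II. Problem Statement

Consider $n\ge2$ agents
$$\dot x_i=u_i,\qquad i\in\mathcal F_n, \tag{1}$$
on a signed digraph $\mathcal G=(\mathcal V,\mathcal E,A)$ without self-loops. We write $j\to i$ when $a_{ij}\ne0$, meaning that $i$ observes $j$. Let $N_i=\{i\}\cup\{j:j\to i\}$.

Except in Remark 4, $\mathcal G$ is strongly connected and structurally balanced. The latter means that there are $\sigma_i\in\{\pm1\}$ with $\mathrm{sgn}(a_{ij})=\sigma_i\sigma_j$ on every edge.

A *memoryless protocol* is a law $u_i=f_i(t,x)$ in which $f_i$ is continuous and depends on $x$ only through $x_j$, $j\in N_i$. It may be designed with full knowledge of $\mathcal G$. Uniqueness of solutions is not assumed.

*Definition 1 (Admissible Protocol):* A memoryless protocol is admissible if every solution, from every initial time $t_0\ge0$ and every initial state, has two properties.

1. *No overshoot:* $\max_i\sigma_ix_i$ is nonincreasing and $\min_i\sigma_ix_i$ is nondecreasing.
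2. *Signed-average consensus:* $x_i(t)\to\frac{\sigma_i}{n}\sum_j\sigma_jx_j(t_0)$ for all $i$.

The first property holds for the usual nearest neighbor rules; compare [3, Property 1] and [11]. We call a protocol *relative* if each $f_i$ is a time-invariant function of
$$\xi_{ij}=\mathrm{sgn}(a_{ij})x_j-x_i\quad(j\to i),\qquad \xi_{ii}=0 .$$

Since $\sigma_i\xi_{ij}=\sigma_jx_j-\sigma_ix_i$, the gauge transformation $x_i\mapsto\sigma_ix_i$ of [9] preserves these notions. We work in the transformed coordinates, so that $\sigma_i=1$ and $\xi_{ij}=x_j-x_i$. The protocols we construct are odd in $\xi$. They therefore have the same formula in the original coordinates, and no agent needs to know $\sigma_i$.

**Lemma 1.** Every admissible protocol satisfies, for all $(t,x)$,
$$\sum_if_i(t,x)=0, \tag{2}$$
$$f_i(t,x)\le0\ \text{ if }x_i=\max_jx_j,\qquad f_i(t,x)\ge0\ \text{ if }x_i=\min_jx_j. \tag{3}$$
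Conversely, (3) excludes overshoot.

*Proof.* A solution passes through each $(t,x)$. Its limit equals its mean at every later time, so the mean is constant. This gives (2). A violation of (3) would cause immediate overshoot. Conversely, (3) makes the right derivative of $\max_ix_i$ nonpositive and that of $\min_ix_i$ nonnegative. ∎

We measure disagreement by
$$\rho(x)=\max_ix_i-\min_ix_i,\qquad V(x)=\sum_i\Big(x_i-\frac1n\sum_jx_j\Big)^2,$$
which satisfy $\rho^2/2\le V\le n\rho^2$. The *halving time* $\tau(R)$ is the infimum of the $T$ such that $\rho(x(t_0))\le R$ implies $\rho(x(t_0+T))\le R/2$, for all $t_0$ and all solutions.

*Definition 2 (Uniformity and Gain Margin):* An admissible protocol converges in *uniform finite time* if $\sum_{m\ge0}\tau(2^{-m})<\infty$. It converges in *finite time with a gain margin* if there is $\eta\in(0,1)$ such that every solution of
$$\dot x_i=(1+\theta_i(t))f_i(t,x),\qquad \theta_i\text{ measurable},\quad|\theta_i|\le\eta, \tag{4}$$
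reaches $\rho=0$ in finite time.

The second notion requires no bound on the settling time. It does not require the perturbed system to find the exact average.

**Remark 1.** The usual Lyapunov certificates [12], [13] imply uniform finite time. Suppose that $c_1\rho^k\le\Phi\le c_2\rho^k$ and $\dot\Phi\le-\mu(\Phi)$, where $\mu$ is continuous and positive on $(0,\infty)$ with $\int_0^1ds/\mu(s)<\infty$. Then $\tau(R)$ is at most the integral of $1/\mu$ over $[c_1(R/2)^k,c_2R^k]$. For $R=2^{-m}$ these intervals have bounded overlap, so the halving times are summable. This covers the Laplacian potential method of [1].

## III. Graph-Theoretic Analysis of Signed Networks

### A. Staircases and Depth

For $\mathcal H\subseteq\mathcal E$ and $k\in\mathcal F_n$, let
$$\mathcal H[k]=\{j\to i\ \text{in}\ \mathcal H:\ k\in N_i\}.$$
The sets $N_i$ always refer to the original digraph $\mathcal G$.

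*Definition 3 (Staircase):* A staircase on $\mathcal H$ is a family of numbers $\omega_{ij}\ge0$, one for each edge $j\to i$ of $\mathcal H$, such that for every $k$ there is $p^k\in\mathbb R^n$ with
$$\omega_{ij}=p^k_j-p^k_i\qquad\text{for all }j\to i\text{ in }\mathcal H[k]. \tag{5}$$
We set $\omega_{ii}=0$.

To the observers of any single agent, $\omega$ looks like a family of true height differences. It may nevertheless descend all the way around a cycle, as in Penrose's impossible figures [14]. For $\mathcal H=\mathcal E$, condition (5) is closely related to the first cohomology of the Dowker complex [15] of the relation $k\in N_i$.

*Definition 4 (Depth):* Let $\mathsf P(\mathcal H)$ be the set of edges of $\mathcal H$ on which every staircase on $\mathcal H$ vanishes. Put $\mathcal E_0=\mathcal E$ and $\mathcal E_{r+1}=\mathsf P(\mathcal E_r)$. The depth of $\mathcal G$ is
$$d=\sup\{r\ge0:\ (\mathcal V,\mathcal E_r)\text{ is connected when directions are ignored}\}.$$

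**Remark 2.** A directed cycle contained in some $\mathcal E[k]$ is never pruned, because (5) makes the sum of $\omega$ around it zero. A bidirectional link is such a cycle. Hence a bidirectional spanning tree gives $d=\infty$.

### B. Circulations and Their Laplacian Potentials

A *circulation* is a family of real numbers $z_{ij}$, zero unless $j\to i$, with $\sum_jz_{ij}=\sum_jz_{ji}$ for all $i$. Equivalently,
$$\sum_{i,j}z_{ij}(y_j-y_i)=0\qquad\text{for all }y\in\mathbb R^n. \tag{6}$$

**Lemma 2.** The following hold for every $\mathcal H\subseteq\mathcal E$.

1. Some staircase on $\mathcal H$ vanishes exactly on $\mathsf P(\mathcal H)$.
2. There are circulations $z^k$ supported in $\mathcal H[k]$ whose sum $w=\sum_kz^k$ is positive on $\mathsf P(\mathcal H)$ and zero elsewhere.

Moreover, these objects and the depth can be computed in polynomial time.

*Proof.* See Appendix A. ∎

For $r\ge1$, fix a decomposition $w^r=\sum_kz^{r,k}$ as in Lemma 2 with $\mathcal H=\mathcal E_{r-1}$. The individual $z^{r,k}$ may have negative entries.

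For $r=0$, take the weights of [1], namely $w^0_{ij}=\det(\overline L_{ii})|a_{ij}|$. Here $\overline L_{ii}$ is the Laplacian of the weights $|a_{ij}|$ with row and column $i$ deleted. These weights form a circulation that is positive on $\mathcal E$ [1, Appendices A and B].

Thus each $w^r$ is a nonnegative circulation with support $\mathcal E_r$. By (6), for every real number $\bar x$,
$$-2\sum_i(x_i-\bar x)\sum_jw^r_{ij}\xi_{ij}=\sum_{i,j}w^r_{ij}\xi_{ij}^2=:\Phi_r(x). \tag{7}$$
The function $\Phi_0$ is the improved Laplacian potential of [1]. For $r\le d$, connectivity gives $\Phi_r\ge\lambda_rV$ with $\lambda_r>0$.

## IV. Distributed Averaging Protocols and Results

### A. A Layered Protocol

Fix $\beta\in(0,1)$ and an integer $q$ with $0\le q\le d$. Define
$$\gamma_r(R)=\ell(R)^{\beta r},\qquad\phi_r(s)=\int_0^s\gamma_r(|t|)\,dt .$$
Each $\phi_r$ is odd and continuous. For gains $\kappa,\varepsilon>0$, consider
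$$u_i=\kappa\sum_{r=0}^q\varepsilon^ru_i^r, \tag{8}$$
where
$$u_i^0=\sum_jw^0_{ij}\xi_{ij},\qquad u_i^r=\sum_{k\in N_i}\sum_{j\in N_i}z^{r,k}_{ij}\big[\phi_r(\xi_{ij}-\xi_{ik})+\phi_r(\xi_{ik})\big]\quad(r\ge1).$$

The layer $u^0$ is the second averaging protocol of [1]. The bracket equals $\phi_r(x_j-x_k)-\phi_r(x_i-x_k)$. This is the familiar coupling $\phi(x_j)-\phi(x_i)$ (see, e.g., [17]), with the origin moved to a commonly observed agent $k$.

A nonlinear layer alone may overshoot. The next estimate shows that the lower layers can correct this.

**Lemma 3.** For each $r\ge1$ there is $C$ such that, for all $R>0$ and $s,s'\in[-R,R]$,
$$|\phi_r(s)-\phi_r(s')-\gamma_r(R)(s-s')|\le C\big(\gamma_{r-1}(R)|s-s'|+R\big).$$

*Proof.* See Appendix B. ∎

**Theorem 1.** Let $0\le q\le d$ be an integer and let $\beta\in(0,1)$. There are $\varepsilon,\eta,c>0$ such that, for every $\kappa>0$, the protocol (8) is relative and admissible, and every solution of (4) satisfies
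$$\dot V\le-\kappa c\,V\,\ell(V)^{\beta q} \tag{9}$$
at almost every time at which $V>0$. Consequently:

1. $\tau(R)\le C\kappa^{-1}\ell(R)^{-\beta q}$ for all $R>0$.
2. If $\beta q>1$, the system (1) reaches signed-average consensus from every initial state within the time
$$T=\frac{2}{\kappa c(\beta q-1)},$$
and the system (4) reaches $\rho=0$ within the same time.

*Proof.* The protocol is continuous and relative. Applying (6) with $y_j=\phi_r(x_j-x_k)$, and with $y=x$ for $r=0$, gives (2).

Apply Lemma 3 with $s=\xi_{ij}-\xi_{ik}$ and $s'=-\xi_{ik}$. We have $\sum_{k\in N_i}z^{r,k}_{ij}=w^r_{ij}$, and $z^{r,k}_{ij}\ne0$ implies $w^{r-1}_{ij}>0$. Therefore, for $r\ge1$ and every positive $R\ge2\max_j|\xi_{ij}|$,
$$\Big|u_i^r-\gamma_r(R)\sum_jw^r_{ij}\xi_{ij}\Big|\le C\Big(\gamma_{r-1}(R)\sum_jw^{r-1}_{ij}|\xi_{ij}|+R\Big). \tag{10}$$
The constants $C$ in the next two steps do not depend on $\varepsilon$, $\eta$ or $\kappa$.

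*No overshoot.* Suppose that $\xi_{ij}\ge0$ for all $j\in N_i$. If they all vanish, then $u_i=0$. Otherwise take $R=2\max_j\xi_{ij}$ and set
$$M_r=\gamma_r(R)\sum_jw^r_{ij}\xi_{ij}\ge0 .$$
Since $w^0$ is positive on all edges, $R\le CM_0$. By (10), $u_i^r\ge M_r-C(M_{r-1}+M_0)$ for $r\ge1$. Hence, for small $\varepsilon\le1/2$,
$$u_i\ge\kappa(1-3C\varepsilon)\sum_{r=0}^q\varepsilon^rM_r\ge0 .$$
Oddness gives the other half of (3).

*Decay.* Let $V>0$, let $\bar x$ be the mean of $x$, and take $R=3\sqrt V\ge2\rho$ in (10) for all agents. The error in (10) is then at most $C\gamma_{r-1}(R)\sqrt V$. Also $|u_i^r|\le C\gamma_r(R)\sqrt V$. Using (7) and $\lambda=\min_{r\le q}\lambda_r$, we obtain
$$\dot V=2\sum_i(x_i-\bar x)(1+\theta_i)u_i\le-\kappa(\lambda-C\varepsilon-C\eta)\,V\sum_{r=0}^q\varepsilon^r\gamma_r(R).$$
Choose $\varepsilon$ and $\eta$ with $C\varepsilon+C\eta\le\lambda/2$. Keeping the term $r=q$ and using $\ell(V)\le4\ell(R)$ gives (9). In particular $V\to0$, so the protocol is admissible.

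If $\rho\le R$ then $V\le nR^2$, and if $V\le R^2/8$ then $\rho\le R/2$. Between these two levels, $\ell(V)$ is at least a constant multiple of $\ell(R)$. Integrating (9) gives 1). Finally, 2) follows from
$$\int_0^\infty\frac{dV}{V\ell(V)^{\beta q}}=\frac{2}{\beta q-1}.$$
∎

### B. A Speed Limit for All Admissible Protocols

**Theorem 2.** Let $d<\infty$. For every admissible protocol, possibly time-varying and not relative, there is $c>0$ such that
$$\tau(2^{-m})\ge c\,(1+m)^{-d}\qquad\text{for all integers }m\ge0 .$$

The proof measures how much the conservation law (2) can fail when the edges outside $\mathcal E_r$ carry false values.

Freeze $t$ and write $f=f(t,\cdot)$. For $\mathcal H\subseteq\mathcal E$, let $N_i^{\mathcal H}=\{i\}\cup\{j:j\to i\text{ in }\mathcal H\}$. For $x,y\in\mathbb R^n$, let $f_i^{\mathcal H}(y|x)$ be the value of $f_i$ at the vector that equals $y$ on $N_i^{\mathcal H}$ and $x$ elsewhere. For a compact interval $I$, put
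$$g_{\mathcal H}(I)=\max_{x,y\in I^n}\Big|\sum_if_i^{\mathcal H}(y|x)\Big|,\qquad B(I)=\max_i\max_{x\in I^n}|f_i(x)| .$$
By (2), $g_{\mathcal E}=0$. In the next two lemmas, $C$ does not depend on $f$ or on the intervals.

**Lemma 4.** For every $\mathcal H\subseteq\mathcal E$ there is a function $D$ on compact intervals, with $0\le D(I)\le nB(I)$, such that
$$g_{\mathsf P(\mathcal H)}(I)\le C\big(D(I)+g_{\mathcal H}(I)\big), \tag{11}$$
$$D(I_-)+D(I_+)\le D(I)+Cg_{\mathcal H}(I), \tag{12}$$
where $I_-$ and $I_+$ are the two halves of $I$.

*Proof.* See Appendix C. ∎

**Lemma 5.** Divide a compact interval $J$ into $2^m$ equal closed intervals, and let $\mathcal I_m$ be their collection. For each $r\ge1$,
$$\sum_{I\in\mathcal I_m}g_{\mathcal E_r}(I)\le CB(J)(1+m)^{r-1}. \tag{13}$$
Moreover, if no edge of $\mathcal H$ joins a set $U\subseteq\mathcal F_n$ and its complement in either direction, then
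$$\Big|\sum_{i\in U}f_i(x)\Big|\le g_{\mathcal H}(I)\qquad\text{for all }x\in I^n. \tag{14}$$

*Proof.* Let $G_r(m)$ be the sum in (13), and apply Lemma 4 with $\mathcal H=\mathcal E_r$. Iterating (12) gives
$$\sum_{I\in\mathcal I_m}D(I)\le nB(J)+C\sum_{m'<m}G_r(m').$$
By (11),
$$G_{r+1}(m)\le C\Big(B(J)+\sum_{m'\le m}G_r(m')\Big).$$
Since $G_0=0$, (13) follows by induction on $r$.

For (14), write $I=[a,b]$, and let $y$ equal $x$ on $U$ and $a$ elsewhere. For $i\in U$ we have $N_i^{\mathcal H}\subseteq U$, so $f_i^{\mathcal H}(y|x)=f_i(x)$. For $i\notin U$, (3) gives $f_i^{\mathcal H}(y|x)\ge0$. Hence $\sum_{i\in U}f_i(x)\le g_{\mathcal H}(I)$. Replacing $a$ by $b$ gives the lower bound. ∎

*Proof of Theorem 2.* Since $\mathcal E_{d+1}$ is disconnected, some nonempty proper subset $U$ is joined to its complement by no edge of $\mathcal E_{d+1}$. Define the gap
$$\pi(x)=\frac1{|U|}\sum_{i\in U}x_i-\frac1{n-|U|}\sum_{i\notin U}x_i .$$
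Then $|\pi|\le\rho$, and (2) gives $|\dot\pi|\le2|\sum_{i\in U}f_i|$.

Take $J=[0,1]$ and put $\psi(t,I)=\max_{x\in I^n}|\sum_{i\in U}f_i(t,x)|$. The protocol is bounded on $[0,1]\times J^n$. By Lemma 5, there is $K\ge1$ with
$$\sum_{I\in\mathcal I_m}\psi(t,I)\le K(1+m)^d\qquad(0\le t\le1,\ m\ge0). \tag{15}$$
Let $T=1/(8K(1+m)^d)$. By (15), some $I=[a,a+2^{-m}]$ in $\mathcal I_m$ satisfies $\int_0^T\psi(t,I)\,dt\le2^{-m}/8$.

A solution with $x(0)=a1_n+2^{-m}1_U$ stays in $I^n$, and it starts with $\pi=\rho=2^{-m}$. Thus $\rho(x(T))\ge\pi(x(T))\ge\frac34\,2^{-m}$. Hence $\tau(2^{-m})\ge T$. ∎

Theorems 1 and 2 together give the following.

**Corollary 1.** The depth $d$ is the supremum of the numbers $\nu\ge0$ for which some admissible protocol has $\tau(R)=O(|\ln R|^{-\nu})$ as $R\to0$. The supremum is the same over relative admissible protocols.

### C. The Graph Criterion

**Theorem 3.** For a strongly connected, structurally balanced signed digraph, the following are equivalent.

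1. $d\ge2$, that is, $(\mathcal V,\mathcal E_2)$ is connected.
2. For every $T>0$, some relative admissible protocol reaches signed-average consensus within time $T$ from every initial state, and still reaches $\rho=0$ within time $T$ under all sufficiently small gain errors (4).
3. Some relative admissible protocol converges in finite time with a gain margin.
4. Some admissible protocol, possibly time-varying and not relative, converges in uniform finite time.

*Proof.* Theorem 1 with $q=2$, $\beta=3/4$ and large $\kappa$ shows that 1) implies 2) and 4). Clearly 2) implies 3). If $d\le1$, Theorem 2 gives $\sum_m\tau(2^{-m})=\infty$, so 4) implies 1).

It remains to show that 3) fails when $d\le1$. Take a relative admissible protocol and any $\eta\in(0,1)$. Let $U$, $\pi$, $\psi$ and $K$ be as in the proof of Theorem 2. Now $\psi$ depends only on the length of $I$, so (15) gives
$$\Big|\sum_{i\in U}f_i(x)\Big|\le K(1+m)2^{-m}\qquad\text{whenever }\rho(x)\le2^{-m}.$$
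Put $s_i=1$ for $i\in U$ and $s_i=-1$ otherwise, and consider the two systems
$$\dot x_i=f_i(x)\pm\eta s_i|f_i(x)| . \tag{16}$$
Their right-hand sides are continuous and satisfy (3). Their solutions solve (4) with $\theta_i(t)=\pm\eta s_i\,\mathrm{sgn}f_i(x(t))$.

Fix an integer $b\ge1$ with $2^{-b}\le\eta/(8n)$. Start from a state with $\rho=R=2^{-m}$, and choose the sign in (16) so that $\pm\pi\ge0$ initially. Along the solution,
$$\pm\dot\pi\ge\frac\eta n\|f\|_1-2K(1+m)R,\qquad|\dot\rho|\le\|\dot x\|_1\le2\|f\|_1 .$$
Suppose that $\rho$ reaches $2^{-b}R$ after a time $T_m$. Then $\int\|f\|_1\,dt\ge R/4$ over that period. Since $|\pi|\le\rho$,
$$\frac{\eta R}{8n}\ge2^{-b}R\ge\frac{\eta R}{4n}-2K(1+m)RT_m .$$
Therefore $T_m\ge\eta/(16nK(1+m))$.

Repeat this construction for $m=0,b,2b,\dots$, choosing the sign anew at each stage. Either some stage never ends, or the durations have an infinite sum. In both cases we obtain a solution of (4) that never reaches $\rho=0$. ∎

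**Remark 3.** The coefficients of (8) are computed offline from $\mathcal G$, as are the determinants in [1]. During operation, agent $i$ needs only its own coefficients and the measurements $\xi_{ij}$.

**Remark 4.** A strongly connected but structurally unbalanced network needs no further graph condition, because its target is $x=0$ and no sum has to be conserved. The argument of [3] applies. Let $L$ be the signed Laplacian and $y=Lx$. Use $u_i=-\phi(y_i)$ with $\phi(s)=\mathrm{sig}(s)^{1/2}+\mathrm{sig}(s)^2$. By [1, Lemmas 3 and 4], $L$ is invertible and the signed potential $\Phi_0$ is positive definite. The function $\Psi=\sum_i\det(\overline L_{ii})\int_0^{y_i}\phi$ then satisfies
$$\dot\Psi=-\tfrac12\Phi_0(\phi(y))\le-c(\Psi^{2/3}+\Psi^{4/3}),$$
which gives fixed-time stability.

## V. An Application to Saturated and Fractional-Power Protocols

Most finite-time designs use fractional powers. For these, Lemma 5 gives conclusions that need neither uniformity nor a gain margin.

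Call a relative protocol *strict* if every neighbor attracts. That is, whenever the $\xi_{ij}$, $j\in N_i$, are all nonnegative (respectively, nonpositive) and not all zero, $u_i$ is positive (respectively, negative).

**Theorem 4.** Let $\mathcal G$ be strongly connected and structurally balanced.

1. If $d<\infty$, no relative admissible protocol satisfies $\|f(x)\|\le C(1+\|x\|)^\alpha$ with $0\le\alpha<1$. In particular, no bounded relative protocol without overshoot reaches signed-average consensus from all initial states, even asymptotically.
2. A strict relative admissible protocol that is positively homogeneous of some degree $\alpha\in(0,1)$ exists if and only if $\mathcal E_1=\mathcal E$. In that case, some relative admissible protocol satisfies $\dot V\le-c(V^{p_1}+V^{p_2})$ with $0<p_1<1<p_2$.

*Proof.* Let $f$ be relative and admissible, with the growth bound in 1). Apply (13) to $J=[0,2^m]$. All terms of the sum are equal, so
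$$g_{\mathcal E_r}([0,1])\le C\,2^{(\alpha-1)m}(1+m)^{r-1}.$$
Letting $m\to\infty$ gives $g_{\mathcal E_r}([0,1])=0$ for every $r\ge1$.

1) Take $r=d+1$ and $U$ as in the proof of Theorem 2. By (14), $\pi$ remains equal to $1$ along solutions from $1_U$. This contradicts admissibility.

2) "$\Rightarrow$": A homogeneous protocol of degree $\alpha$ has the growth bound, so $g_{\mathcal E_1}([0,1])=0$. Suppose that an edge $j\to i$ is not in $\mathcal E_1$. By (3), the numbers $f_k^{\mathcal E_1}(0|1_{\{j\}})$, $k\in\mathcal F_n$, are nonnegative. Their sum is zero, so all vanish. For $k=i$ this says $f_i(1_{\{j\}})=0$, contrary to strictness.

"$\Leftarrow$": For $\alpha>0$, let $u^{(\alpha)}$ be the layer $u^1$ with $\phi_1(s)$ replaced by $\mathrm{sig}(s)^\alpha$. It is odd, homogeneous of degree $\alpha$, and satisfies (2). As $\alpha\to1$, $u_i^{(\alpha)}$ tends to $\sum_jw^1_{ij}\xi_{ij}$ uniformly on compact sets, and $w^1$ is positive on every edge.

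Hence, for $\alpha$ near $1$, $u_i^{(\alpha)}>0$ on the compact set where all $\xi_{ij}\ge0$ and $\max_j\xi_{ij}=1$. By (7), we also have $\dot V\le-c$ on the set where $V=1$ and $\sum_ix_i=0$. Homogeneity and oddness now give strictness, (3), and $\dot V\le-cV^{(1+\alpha)/2}$. The sum of two such protocols, with degrees below and above $1$, proves the last assertion. ∎

## VI. Examples

The depth depends only on the edge set, so any structurally balanced signs may be attached to the digraphs below.

**Example 1.** Label seven agents by $\mathbb Z_7$ and use weights of modulus one. In $\mathcal G_a$, let $j\to i$ when $i-j\in\{1,2,4\}$. In $\mathcal G_b$, let $j\to i$ when $i-j\in\{1,2,3\}$. Both are weight balanced and have no bidirectional link. Up to a scalar factor and signs, both have the complete graph as their mirror graph.

In $\mathcal G_a$, the cycle $k+1\to k+2\to k+4\to k+1$ lies in $\mathcal E[k]$, and these seven cycles cover all edges. By Remark 2, $\mathcal E_1=\mathcal E$ and $d=\infty$. The construction in Theorem 4 gives the fixed-time averaging protocol
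$$u_i=\sum_{s\in\{1,2,4\}}\big[\phi(\xi_{i,i-s}-\xi_{i,i-2s})+\phi(\xi_{i,i-2s})\big],$$
where $\phi(\cdot)=\mathrm{sig}(\cdot)^\alpha+\mathrm{sig}(\cdot)^{\alpha'}$ with $\alpha<1<\alpha'$ close to $1$.

In $\mathcal G_b$, put $\omega_{i,i-s}=s$. This satisfies (5) with $p^k_{k+l}=-l$ for $-3\le l\le3$. Hence $\mathcal E_1=\emptyset$ and $d=0$. For every admissible protocol, the times $\tau(2^{-m})$ are bounded away from zero. The mirror graph therefore cannot decide the problem.

**Example 2.** Every finite depth $d$ occurs without bidirectional links. In particular, the second pruning in Theorem 3 cannot be omitted, and a third cannot be required.

Let $\Lambda\cong\mathbb Z^{3(d+1)}$ be the abelian group with generators $v_{r,1},\dots,v_{r,4}$, $0\le r\le d$, and relations $v_{r,1}+\dots+v_{r,4}=0$. Put
$$T_r=\{v_{r,1},\ v_{r,1}+v_{r,2},\ v_{r,3},\ v_{r,3}+v_{r,4}\},$$
$$S_r=\{v_{r,1},\dots,v_{r,4}\}\cup(v_{r,1}+T_{r+1}),$$
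with $T_{d+1}=\emptyset$. Let $S=\{0\}\cup S_0\cup\dots\cup S_d$.

For a large prime $n$, there is a homomorphism $\Lambda\to\mathbb Z_n$ that is injective on $S-S$. Identify $S-S$ with its image, and draw the edges $j\to j+s$ for all nonzero steps $s\in S$. No two nonzero steps sum to zero, so no link is bidirectional.

We claim that $\mathcal E_r$ consists of the edges with steps in $S_r\cup\dots\cup S_d$. Since $n$ is prime, this gives depth $d$. The claim holds for $r=0$. Assume it for some $r\le d$.

*The steps in $S_r$ are pruned.* Let $\chi:\Lambda\to\mathbb Z_4$ send each $v_{r,l}$ to $1$ and all other generators to $0$. Represent its values in $\{-1,0,1,2\}$. Then $\chi\in\{0,1,2\}$ on $S$, $\chi=1$ on $S_r$, and $\chi=0$ on $S_{r'}$ for $r'>r$. Hence $\chi(s-s')=\chi(s)-\chi(s')$ holds in $\mathbb Z$ whenever $s\in S$ and $s'$ is a step of $\mathcal E_r$. So $\omega_{j+s',j}=\chi(s')$ is a staircase on $\mathcal E_r$, with $p^k_{k+z}=-\chi(z)$ for $z\in S-S$.

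*The other steps remain.* Given a staircase on $\mathcal E_r$, sum its translates. The result is a staircase $\omega(s)$ that depends only on the step, with $\omega(0)=0$.

Suppose that $s_1-s_2=s_3-s_4$, where each $s_l$ is zero or a step of $\mathcal E_r$. Agents $s_1$ and $s_3$ both have $0$ and $s_1-s_2$ in their $\mathcal E_r$-neighborhoods. So (5) with $k=0$ gives
$$\omega(s_1)-\omega(s_2)=\omega(s_3)-\omega(s_4).$$
In particular, $\omega(s+s')=\omega(s)+\omega(s')$ when all three are steps of $\mathcal E_r$.

For $r\le r'<d$, write $v=v_{r',1}$ and $v_l=v_{r'+1,l}$. The identity
$$(v+v_1+v_2)-v=v-(v+v_3+v_4)$$
gives $\omega(v_1)+\dots+\omega(v_4)=0$. Thus $\omega$ vanishes on all generators of level above $r$. By additivity, it vanishes on $S_{r+1}\cup\dots\cup S_d$. The original staircase vanishes on the same edges, which proves the claim.

## VII. Conclusions

For continuous memoryless protocols without overshoot on a strongly connected, structurally balanced signed digraph, the depth is the optimal logarithmic exponent of the halving time. Fixed-time signed-average consensus by a relative protocol with a gain margin is possible exactly when the network remains connected after two prunings. The same condition characterizes uniform finite-time averaging, even when clocks and absolute measurements are available.

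The lower bounds use (3), so they say nothing about protocols that overshoot. For $d\le1$, they also do not exclude finite-time convergence that is neither uniform nor achieved by a relative protocol with a gain margin. These two cases are left open.

## Appendix

### A. Proof of Lemma 2

Let $Z_k\subseteq\mathbb R^{\mathcal H}$ be the space of circulations supported in $\mathcal H[k]$, and let $Z=\sum_kZ_k$. By (6), $Z_k^\perp$ consists of the vectors that have the form (5) on $\mathcal H[k]$. The staircases are therefore the nonnegative vectors of $Z^\perp$.

Tucker's theorem [16] states that for every subspace $Z$ of a real coordinate space there are nonnegative vectors $w\in Z$ and $\omega\in Z^\perp$ such that $w+\omega$ is positive in every coordinate.

Since $w$ is orthogonal to every staircase, its support lies in $\mathsf P(\mathcal H)$. Hence $\omega>0$ outside $\mathsf P(\mathcal H)$. On $\mathsf P(\mathcal H)$ we have $\omega=0$, and hence $w>0$. This proves 1) and 2).

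To compute $\mathsf P(\mathcal H)$, maximize $\sum t_{ij}$ subject to (5), $0\le t_{ij}\le1$ and $t_{ij}\le\omega_{ij}$. At an optimum, $t_{ij}=1$ outside $\mathsf P(\mathcal H)$ and $t_{ij}=0$ on it. A second linear program finds circulations $z^k$ whose sum is at least $1$ on $\mathsf P(\mathcal H)$ and zero elsewhere. Both programs have polynomial size, and the sequence $\mathcal E_r$ is constant after at most $|\mathcal E|$ steps. ∎

### B. Proof of Lemma 3

Let $\nu=\beta r$ and $M=\ell(R)\ge1$. For $0<|t|\le R$, put $h=\ln(R/|t|)$. Then $|\ell(|t|)-M|\le h$.

If $h\le M^{1-\beta}$, then $\ell(|t|)/M\in[0,2]$. Since $|v^\nu-1|\le C|v-1|$ on $[0,2]$,
$$|\gamma_r(|t|)-\gamma_r(R)|\le CM^{\nu-1}h\le CM^{\nu-\beta}=C\gamma_{r-1}(R).$$
If $h>M^{1-\beta}$, then $h>1$, and both $\gamma_r(|t|)$ and $\gamma_r(R)$ are at most $(M+h)^\nu\le2^\nu h^{\nu/(1-\beta)}$.

In both cases,
$$|\gamma_r(|t|)-\gamma_r(R)|\le C\gamma_{r-1}(R)+C\big(\ln(R/|t|)\big)^{\nu/(1-\beta)} .$$
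The integral of the last term over $[-R,R]$ is a finite constant times $R$. Integrating between $s'$ and $s$ proves the lemma. ∎

### C. Proof of Lemma 4

We use a staircase as a family of fictitious delays. The quantity $D$ is the amount of the conserved sum that is lost when a step passes through these delays. It plays the role of the flux of a conservative cellular automaton [18]. The logarithms that result from its approximate additivity are of the kind found by Zygmund [19].

Fix $I=[a,b]$, and write $g=g_{\mathcal H}(I)$ and $F_i=f_i^{\mathcal H}$. By Lemma 2, some staircase $\omega$ on $\mathcal H$ vanishes exactly on $\mathsf P(\mathcal H)$. Scale it so that its positive values lie in $[\delta,1]$, where $0<\delta\le1$. Fix the vectors $p^k$ in (5).

A *signal* is a piecewise constant function $\zeta:\mathbb R\to I^n$ with finitely many jumps. For $x\in I^n$, define its response by
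$$Q_\zeta(s|x)=\sum_iF_i\Big(\big(\zeta_j(s-\omega_{ij})\big)_{j\in N_i^{\mathcal H}}\,\Big|\,x\Big).$$
Each agent reads its own coordinate without delay. Hence (3) gives
$$Q_\zeta(s|x)\ge0\ \text{ if }\zeta(s)=a1_n,\qquad Q_\zeta(s|x)\le0\ \text{ if }\zeta(s)=b1_n. \tag{17}$$
For $a'<b'$ in $I$, let $\zeta^{a'b'}$ equal $a'1_n$ for $s<0$ and $b'1_n$ for $s\ge0$. Define
$$D(a',b'|x)=-\int_0^1Q_{\zeta^{a'b'}}(s|x)\,ds,\qquad D([a',b'])=D(a',b'|a'1_n).$$
These quantities do not depend on the ambient interval. By (17), $0\le D(I)\le nB(I)$.

*Step 1: If two signals $\zeta$ and $\tilde\zeta$ agree outside $[0,2]$, then*
$$\Big|\int_0^3\big(Q_\zeta(s|x)-Q_{\tilde\zeta}(s|x)\big)\,ds\Big|\le Cg. \tag{18}$$

The integrand vanishes outside $[0,3]$, so we may integrate over $\mathbb R$. For $y\in I^n$ and $T\subseteq\mathcal F_n$, let $y^T$ equal $y$ on $T$ and $a$ elsewhere. By inclusion and exclusion,
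$$F_i(y|x)=\sum_{S\subseteq\mathcal F_n}h_{i,S}(y),\qquad h_{i,S}(y)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}F_i(y^T|x).$$
The function $h_{i,S}$ depends only on the coordinates in $S$, and it vanishes unless $S\subseteq N_i^{\mathcal H}$. By the definition of $g$,
$$\Big|\sum_ih_{i,S}(y)\Big|\le2^{|S|}g .$$

The terms with $S=\emptyset$ cancel in (18). For $S\ne\emptyset$, choose $k\in S$ and put $p=p^k$. If $S\subseteq N_i^{\mathcal H}$, then $k\in N_i$, so $\omega_{ij}=p_j-p_i$ for all $j\in S$. Setting $Y_j(s)=\zeta_j(s-p_j)$, we get
$$\zeta_j(s-\omega_{ij})=Y_j(s+p_i)\qquad(j\in S).$$
All these agents thus read the same signal on $S$, up to a time shift. Define $\tilde Y$ in the same way from $\tilde\zeta$. After shifting each integral, the contribution of $S$ to (18) is
$$\int_{\mathbb R}\sum_i\big[h_{i,S}(Y(s))-h_{i,S}(\tilde Y(s))\big]\,ds .$$
This integrand has modulus at most $2^{|S|+1}g$, and it vanishes outside a set of measure $2n$. Summing over $S$ proves (18).

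*Step 2: If $x$ and $x'$ both lie in $[a',b']^n$, or both lie in $[a,a']^n$, then*
$$|D(a',b'|x)-D(a',b'|x')|\le Cg. \tag{19}$$

By changing one coordinate at a time, we may assume that $x$ and $x'$ differ only in coordinate $k$. Let $\Delta_i(y)=F_i(y|x)-F_i(y|x')$. Then $\Delta_i=0$ unless $k\in N_i$, and $|\sum_i\Delta_i(y)|\le2g$ for $y\in I^n$.

Let $e\in\{a',b'\}$. The entries of $x$ are either all at least $e$ or all at most $e$. By (3), the numbers $F_i(e1_n|x)$ are therefore all nonnegative or all nonpositive. Their sum has modulus at most $g$, so each of them does. The same holds for $x'$. Hence $|\Delta_i(e1_n)|\le2g$.

Put $p=p^k$ and $Y_j(s)=\zeta_j^{a'b'}(s-p_j)$. By (5),
$$D(a',b'|x')-D(a',b'|x)=\sum_{i:\,k\in N_i}\int_{p_i}^{p_i+1}\Delta_i(Y(s))\,ds .$$
For $k\in N_i$ and $j\in N_i^{\mathcal H}$, we have $p_i\le p_j\le p_i+1$. So $\Delta_i(Y(s))$ equals $\Delta_i(a'1_n)$ for $s<p_i$, and equals $\Delta_i(b'1_n)$ for $s\ge p_i+1$.

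Extending every integral to the common interval $[\min_jp_j,\max_jp_j+1]$ therefore changes the sum by at most $Cg$. On that interval, the summed integrand has modulus at most $2g$. This proves (19).

*Step 3: Proof of (11).* Let $x,y\in I^n$ and $Q^*=\sum_if_i^{\mathsf P(\mathcal H)}(y|x)$. Consider signals that equal $x$ for $s<0$ and $b1_n$ for $s\ge2$, and that are constant on $[0,\delta)$ and on $[\delta,2)$.

Suppose that such a signal equals $y$ on $[0,\delta)$. During that interval, the edges of $\mathsf P(\mathcal H)$ carry $y$ and all other edges carry $x$. The response there is $Q^*$.

Suppose instead that it equals $a1_n$ on $[\delta,2)$. Since all delays are at most $1$, the integral of its response over $[2,3]$ is $-D(a,b|x)$.

Together with (17), these two facts give the following bounds.

| Value on $[0,\delta)$ | Value on $[\delta,2)$ | Integral of the response over $[0,3]$ |
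|---|---|---|
| $y$ | $a1_n$ | $\ge\delta Q^*-D(a,b\mid x)$ |
| $b1_n$ | $b1_n$ | $\le0$ |
| $y$ | $b1_n$ | $\le\delta Q^*$ |
| $a1_n$ | $a1_n$ | $\ge-D(a,b\mid x)$ |

Apply (18) to the first two signals, and then to the last two. This yields $\delta|Q^*|\le D(a,b|x)+Cg$. By (19), $D(a,b|x)\le D(I)+Cg$. Maximizing over $x$ and $y$ proves (11).

*Step 4: Proof of (12).* Let $e=(a+b)/2$ and $x=a1_n$. Take two signals that equal $a1_n$ for $s<0$ and $b1_n$ for $s\ge1$. On $[0,1)$, let the first equal $e1_n$ and the second equal $a1_n$.

Their responses agree for $s\ge2$. Over $[0,2]$, the first response integrates to $-D(I_-)-D(e,b|a1_n)$. By (2), the second integrates to $-D(I)$. Hence (18) gives
$$D(I_-)+D(e,b|a1_n)\le D(I)+Cg .$$
Both $a1_n$ and $e1_n$ lie in $[a,e]^n$, so (19) gives $|D(e,b|a1_n)-D(I_+)|\le Cg$. This proves (12). ∎

## References

[1] M. Du, D. Meng, and Z.-G. Wu, "Distributed averaging problems over directed signed networks," arXiv:1908.06250.

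[2] R. Olfati-Saber and R. M. Murray, "Consensus problems in networks of agents with switching topology and time-delays," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[3] L. Wang and F. Xiao, "Finite-time consensus problems for networks of dynamic agents," *IEEE Trans. Autom. Control*, vol. 55, 2010. Numbering as in arXiv:math/0701724.

[4] S. E. Parsegov, A. E. Polyakov, and P. S. Shcherbakov, "Fixed-time consensus algorithm for multi-agent systems with integrator dynamics," in *Proc. IFAC NecSys*, 2013.

[5] B. Zhang and Y. Jia, "Fixed-time consensus protocols for multi-agent systems with linear and nonlinear state measurements," *Nonlinear Dyn.*, vol. 82, 2015.

[6] D. Gómez-Gutiérrez, C. R. Vázquez, S. Čelikovský, J. D. Sánchez-Torres, and J. Ruiz-León, "On finite-time and fixed-time consensus algorithms for dynamic networks switching among disconnected digraphs," arXiv:1811.00111.

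[7] T. Charalambous, Y. Yuan, T. Yang, W. Pan, C. N. Hadjicostis, and M. Johansson, "Distributed finite-time average consensus in digraphs in the presence of time delays," *IEEE Trans. Control Netw. Syst.*, vol. 2, 2015.

[8] J. M. Hendrickx, G. Shi, and K. H. Johansson, "Finite-time consensus using stochastic matrices with positive diagonals," arXiv:1302.6668.

[9] C. Altafini, "Consensus problems on networks with antagonistic interactions," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[10] D. Meng and Z. Zuo, "Signed-average consensus for networks of agents: A nonlinear fixed-time convergence protocol," *Nonlinear Dyn.*, vol. 85, 2016.

[11] Z. Lin, B. Francis, and M. Maggiore, "State agreement for continuous-time coupled nonlinear systems," *SIAM J. Control Optim.*, vol. 46, 2007.

[12] S. P. Bhat and D. S. Bernstein, "Finite-time stability of continuous autonomous systems," *SIAM J. Control Optim.*, vol. 38, 2000.

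[13] A. Polyakov, "Nonlinear feedback design for fixed-time stabilization of linear control systems," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[14] R. Penrose, "On the cohomology of impossible figures," *Leonardo*, vol. 25, 1992.

[15] C. H. Dowker, "Homology groups of relations," *Ann. of Math.*, vol. 56, 1952.

[16] A. W. Tucker, "Dual systems of homogeneous linear relations," in *Linear Inequalities and Related Systems*. Princeton Univ. Press, 1956.

[17] D. Bauso, L. Giarré, and R. Pesenti, "Non-linear protocols for optimal distributed consensus in networks of dynamic agents," *Syst. Control Lett.*, vol. 55, 2006.

[18] T. Hattori and S. Takesue, "Additive conserved quantities in discrete-time lattice dynamical systems," *Physica D*, vol. 49, 1991.

[19] A. Zygmund, "Smooth functions," *Duke Math. J.*, vol. 12, 1945.
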